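# Simulation Complexity of Attitude Reachability with Left-Invariant Metric Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the number of simulations needed by contraction-based reachability on $\mathrm{SO}(3)\times\mathbb R^3$. The initial set consists of all attitudes and a fixed shell of angular velocities. It is covered once by metric balls, each carrying an incremental distance bound of fixed accuracy. Consider any $C^1$ time-invariant feedback with a fixed rate bound and angular acceleration at most $U$. Suppose that, at the final time, all but a small fraction $\varepsilon$ of the initial states are within $90^\circ$ of the target. For the product metrics of Xu, Jafarpour, Zhao, Shi and Chen, we prove that order $\varepsilon^{-1}+\varepsilon^{-2}/U$ balls are necessary. The round initial balls of their algorithm require order $\varepsilon^{-2}+\varepsilon^{-3}/U$. For $U$ above an absolute constant, we construct feedbacks that attain both bounds up to logarithmic factors. We also give a polynomial feedback that requires exponentially many left-invariant balls in the horizon, even with cross terms in the metric, whereas linearly many Euclidean ellipsoids in quaternion coordinates suffice.

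## 1 Introduction

Verifying that a spacecraft or drone recovers from a tumble is a reachability problem whose initial set contains every attitude. Simulation-based methods cover the initial set by balls, simulate their centers, and bound the other trajectories by contraction estimates [2,3]. Xu et al. [1] developed this approach on $\mathrm{SO}(3)\times\mathbb R^3$. Their ConReach algorithm starts from balls that are round in attitude and optimizes a left-invariant product metric along each simulation. They ask whether parametrized metrics can yield tight over-approximations. Other methods on Lie groups propagate intervals [4] or zonotopes [5] in the Lie algebra.

Several limitations are known. Continuous feedback cannot stabilize an attitude globally [6]. Closest to our work, Harapanahalli and Coogan [7] show that a contraction region of an invariant metric contains no coset of a circle subgroup. These obstructions are qualitative, and they do not count balls that are allowed to expand. Liu et al. [8] prove exponential minimax bounds for estimating reachable sets from independent samples. Their hard instances are expanding linear systems, and methods that know both the model and the initial set are outside their scope. Entropy arguments [9] count representative trajectories without restricting the shapes of the sets around them.

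In this paper, we prove lower bounds that hold for each stabilizing feedback, even if the flow is known exactly and every ball has its own optimal metric. Let $\varepsilon$ be the fraction of initial states that have not settled at time $T$. The table lists the bounds for fixed accuracy and small $\varepsilon$, under time-invariant feedback with a fixed rate bound and acceleration at most $U$.

| Initial balls | Order of the lower bound | Attained up to logarithms by some feedback |
|---|---|---|
| Round in attitude, as in ConReach | $\varepsilon^{-2}+\varepsilon^{-3}/U$ | Yes, for $U\ge U_0$ |
| Any product metric of [1] | $\varepsilon^{-1}+\varepsilon^{-2}/U$ | Yes, for $U\ge U_0$ |
| Any left-invariant metric | $\varepsilon^{-1/2}$ | Not claimed |

For the most favorable feedback, the full family of [1] therefore saves a factor $1/\varepsilon$ over round initial balls, up to logarithms, and no more. For standard proportional-derivative laws, all three bounds are exponential in $T$. An explicit example shows that this growth can be caused entirely by the choice of set representation.

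The lower bound averages over the loops used in [7], in the manner of Crofton's formula. It combines this average with a ball-box estimate of the type developed in [10] and, uniformly over left-invariant metrics on $\mathrm{SU}(2)$, in [11]. The constructions use a sliding variable [12] in quaternion space.

Section 2 formulates the problem, and Section 3 proves the lower bounds. Section 4 constructs the matching feedbacks. Section 5 presents the example.

## 2 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\angle(R,R')\in[0,\pi]$ for the rotation angle of $R^\top R'$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Attitude dynamics

We consider
$$\dot R=R\hat\omega,\qquad \dot\omega=X_\omega(R,\omega)=J^{-1}\big(\tau(R,\omega)-\hat\omega J\omega\big).$$
Every $X_\omega$ is realized by a torque $\tau$, so we call $X_\omega$ the feedback. The initial set is
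$$\mathcal I=\mathrm{SO}(3)\times\Omega,\qquad \Omega=\{1\le|\omega|\le2\},$$
with its uniform probability measure. A $C^1$ time-invariant feedback is *$(U,W)$-admissible* if all trajectories from $\mathcal I$ satisfy $|\dot\omega|\le U$ and $|\omega|\le W$ for $t\ge0$.

Let $F(x)$ be the attitude at time $T$ of the trajectory from $x$. We call $x$ *settled* if $\angle(F(x),I)\le\pi/2$. We denote the measure of the unsettled part of $\mathcal I$ by $\varepsilon=\varepsilon(T)$.

### 2.2 Left-invariant metrics

A positive definite $M\in\mathbb R^{6\times6}$ assigns the squared length $(\alpha,\beta)^\top M(\alpha,\beta)$ to the tangent vector $(R\hat\alpha,\beta)$. We distinguish three classes and attach an exponent $\nu$ to each:

- *round*: $M=\operatorname{diag}(a^{-2}I,P)$, with $\nu=2$;
- *product*: $M=\operatorname{diag}(Q,P)$, the family of [1], with $\nu=1$;
- *full*: arbitrary $M$, with $\nu=1/2$.

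### 2.3 Problem formulation

**Definition 1 (Accurate balls).** A closed ball $\mathcal B$ of radius $r$ for a distance $d$ is *$\delta$-accurate* if
$$\angle(F(x),F(x'))\le\delta\,d(x,x')/r\qquad\text{for all }x,x'\in\mathcal B\cap\mathcal I. \tag{1}$$
We write $N_{\rm rd}$, $N_{\rm pr}$ and $N_{\rm full}$ for the least number of $\delta$-accurate balls of the respective class that cover $\mathcal I$. Each ball may use a different metric.

ConReach certifies (1). Under the strong convexity assumed in [1], the incremental bound and the metric comparison in [1, Sections 3.2 and 4.2] apply at every step. They show that the distance between two enclosed trajectories, divided by the current radius, does not increase. If a run ends with attitude matrix $Q_f$ and radius $r_f$, its initial ball is therefore $\delta$-accurate with
$$\delta=r_f/\sqrt{\lambda_{\min}(Q_f)}.$$
The angular radius of the final ball is $\min(\delta,\pi)$.

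Hence ConReach needs at least $N_{\rm rd}$ simulations to return balls of angular radius at most $\delta<\pi$. Any variant that certifies (1) with product metrics needs at least $N_{\rm pr}$, whatever its objective or step size. Our goal is to estimate these numbers.

## 3 Lower Bounds on $\mathrm{SO}(3)\times\mathbb R^3$

In this section, we first show that a left-invariant ball cannot be both wide and very thin in attitude. We then apply this fact along closed geodesics.

### 3.1 Shape of metric balls

Given $M$, define $Q$ by $\alpha^\top Q\alpha=\min_\beta(\alpha,\beta)^\top M(\alpha,\beta)$. The minimizer is $\beta=L\alpha$ for a matrix $L$, which vanishes for product metrics. Let $e_1,e_2,e_3$ be an orthonormal eigenbasis of $Q$, with eigenvalues $a_i^{-2}$ and $a_1\le a_2\le a_3$. Set
$$b_i=\min(a_i,1),\qquad A=b_2b_3.$$

**Lemma 2 (Width and thickness).** *Let $\mathcal B$ be a unit ball for $M$.*

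1. *For every unit vector $n$, the set $\{Rn:(R,\omega)\in\mathcal B\}\subset S^2$ has area at most $CA$.*
2. *If $(R,\omega),(R',\omega)\in\mathcal B$ are at distance $d$, then $d^{1+\nu}\le C\,\angle(R,R')^\nu/A$.*

**Proof.** Write $\rho_i(\phi)=e^{\phi\hat e_i}$.

For the first claim, we may assume $a_2<1$. A path of length at most one from the center $(R_0,\omega_0)$ has body velocity $\alpha$ with $\int|\alpha_3|\le a_3$ and $\int|\alpha-\alpha_3e_3|\le a_2$. With $\phi(t)=\int_0^t\alpha_3$, the curve $R\rho_3(-\phi)$ has angular speed $|\alpha-\alpha_3e_3|$. Thus $Rn$ lies within $a_2$ of the circular arc $\{R_0\rho_3(\phi)n:|\phi|\le a_3\}$. This neighborhood has area at most $Ca_2(b_3+a_2)\le CA$.

For the second claim, note that $d\le2$, and abbreviate $\angle=\angle(R,R')$. For round metrics, $d=\angle/a$ and $A\le a^2$, so $d^3\le2\angle^2/A$.

The other cases use an identity. Let $\{i,j,l\}=\{1,2,3\}$, let $|s|,|t|\le1$, and put $u=\arctan(\tan(t/2)\cos s)$. Then
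$$\rho_j(-u)\rho_l(s)\rho_j(t)\rho_l(-s)\rho_j(-u)=\rho_i(\phi),\qquad \sin\tfrac\phi2=\pm\sin\tfrac t2\,\sin s, \tag{2}$$
where the sign depends only on the axes. Indeed, the quaternion of the left side is
$$e^{-ue_j}\big(\cos\tfrac t2+\sin\tfrac t2\cos s\;e_j\big)\pm\sin\tfrac t2\sin s\;e_i,$$
and the first term is real and positive. We have $|u|\le|t|/2$ and $|\phi|\ge|st|/2$. The angle $\phi$ is continuous and odd in $t$.

Consider a product metric and $0<\kappa\le1$. Use (2) with $j=2$, $l=3$, $s=\kappa b_3$ and $|t|\le\kappa b_2$. This realizes every $\rho_1(\phi)$ with $|\phi|\le\kappa^2A/2$ by a path of length at most $4\kappa$. The same angles about $e_2$ and $e_3$ cost at most $\kappa$ directly. The inverse function theorem for $\rho_1(\phi_1)\rho_2(\phi_2)\rho_3(\phi_3)$ now shows that $\angle\le c\kappa^2A$ implies $d\le6\kappa$. This gives $d^2\le C\angle/A$ when $\angle\le cA$. For larger angles, the bound follows from $d\le2$.

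For a full metric, lift each rotation using $\beta=L\alpha$. The path above then changes $\omega$ by $(t-2u)Le_2$. Replacing $(s,t)$ by $(-s,-t)$ preserves $\phi$ and reverses this change. Concatenating the two paths realizes every $\rho_1(\phi)$ with $|\phi|\le\kappa^2A$, at cost at most $8\kappa$ and with no change in $\omega$.

Insert these paths into (2) with $j=1$, $l\in\{2,3\}$ and $s=\kappa b_l$. The changes in $\omega$ due to $\rho_l(\pm s)$ cancel. We obtain all angles up to $\kappa^3A^2/2$ about all three axes, at cost at most $26\kappa$ each. As before, $d^3\le C\angle/A^2$. ∎

### 3.2 Bounds on the number of simulations

**Theorem 3 (Universal lower bound).** *Consider a $C^1$ feedback, possibly time-varying, whose trajectories from $\mathcal I$ exist on $[0,T]$. If $\varepsilon<1/2$, then for each of the three classes and every $\delta>0$,*
$$N\ge c\,\delta^{-1-\nu}\varepsilon^{-\nu}. \tag{3}$$
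*If the feedback is $(U,W)$-admissible and $\varepsilon\le1/(32W)$, then for the round and product classes,*
$$N\ge c\,\delta^{-1-\nu}\varepsilon^{-\nu}\Big(1+\frac1{U\delta\varepsilon}\Big). \tag{4}$$

**Proof.** Let $\mathcal B_1,\dots,\mathcal B_N$ be a $\delta$-accurate cover. Rescale the metrics so that all radii equal one, and let $A_j$ be the quantity $A$ for $\mathcal B_j$. Put $f(x)=\angle(F(x),I)$.

*Step 1: a short arc on many loops.* For $x=(R,\omega)\in\mathcal I$, let $n=\omega/|\omega|$ and
$$\gamma_x(s)=(Re^{s\hat n},\omega),\qquad s\in\mathbb R/2\pi\mathbb Z.$$
The flow is a homotopy between $F\circ\gamma_x$ and the noncontractible loop $Re^{s\hat n}$. The rotations of angle less than $\pi$ form a contractible set. Hence $f=\pi$ somewhere on every $\gamma_x$. In particular, $\varepsilon>0$.

Choose $x$ uniformly. Each $\gamma_x(s)$ is then uniform, so the expected length of the unsettled part of the loop is $2\pi\varepsilon$. With probability at least $1/2$, this length is at most $4\pi\varepsilon<2\pi$. In that event, the loop has an arc of length at most $4\pi\varepsilon$ along which $f$ goes from $\pi$ to $\pi/2$.

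*Step 2: steep points.* Call $x\in\mathcal I$ *steep* if $|dF_x(R\hat n,0)|>1/(16\varepsilon)$, where the norm is angular speed. Let $\mathcal S$ be the set of $j$ for which the interior of $\mathcal B_j\cap\mathcal I$ contains a steep point.

The steep points form a relatively open set. The interiors of the finitely many closed sets $\mathcal B_j\cap\mathcal I$ have dense union in $\mathcal I$. Therefore the closed set $\bigcup_{j\in\mathcal S}\mathcal B_j$ contains every steep point.

*Step 3: chaining.* Follow an arc from Step 1 to its first point in a ball indexed by $\mathcal S$. Mark the interval from this point to the last point of the arc in that ball. Discard the ball and continue from there with the remaining ones.

The marked intervals have disjoint interiors. Each has both endpoints in its own ball $\mathcal B_j$, and we call its length $l_j$. No unmarked point is steep, so $f$ changes by at most $\pi/4$ in total on the unmarked part. By (1), Lemma 2 and Hölder's inequality,
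$$\frac\pi4\le C\delta\sum_j l_j^{\frac\nu{1+\nu}}A_j^{-\frac1{1+\nu}}\le C\delta\,(4\pi\varepsilon)^{\frac\nu{1+\nu}}\Big(\sum_jA_j^{-1}\Big)^{\frac1{1+\nu}},$$
where the sums run over the marked intervals. Rearranging and taking expectations gives
$$\sum_{j\in\mathcal S}\frac{\Pr(\gamma_x\text{ meets }\mathcal B_j)}{A_j}\ge c\,\delta^{-1-\nu}\varepsilon^{-\nu}. \tag{5}$$

The vector $Re^{s\hat n}n=Rn$ is constant along the loop. Given $\omega$, it is uniform on $S^2$. By Lemma 2, the conditional probability of meeting $\mathcal B_j$ is at most $CA_j$. Thus (5) proves (3).

*Step 4: the acceleration bound.* Suppose that $\mathcal B_j$ has a product metric, and let $w_j=\lambda_{\max}(P_j)^{-1/2}$. For a time-invariant system, $dF_x(R\hat\omega,X_\omega)$ is the attitude velocity at time $T$, so its norm is at most $W$. At an interior point of $\mathcal B_j\cap\mathcal I$, condition (1) gives $|dF_x(0,X_\omega)|\le\delta U/w_j$. If that point is steep, then $|\omega|\ge1$ yields
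$$\frac1{16\varepsilon}<|dF_x(R\hat\omega,0)|\le W+\frac{\delta U}{w_j}.$$
Hence $w_j<32U\delta\varepsilon$ for all $j\in\mathcal S$.

The loop can meet $\mathcal B_j$ only if $\omega$ lies in a fixed slab of width $2w_j$. Each term in (5) is therefore at most $CU\delta\varepsilon$. Together with (3), this proves (4). ∎

**Corollary 4 (Exponential cost).** *Let a smooth time-invariant feedback have a compact forward-invariant set $\mathcal K\supset\mathcal I$. Suppose that a continuous function decreases strictly along all nonconstant trajectories in $\mathcal K$. Suppose also that the equilibria in $\mathcal K$ are hyperbolic, with $(I,0)$ the only stable one. Then there is $\gamma>0$ such that, for all large $T$,*
$$N_{\rm rd}\ge ce^{3\gamma T},\qquad N_{\rm pr}\ge ce^{2\gamma T},\qquad N_{\rm full}\ge ce^{\gamma T/2},$$
*where $c$ depends on the feedback and on $\delta$.*

**Proof.** Appendix A shows that $\varepsilon(T)=O(e^{-\gamma T})$. Compactness gives admissibility, so Theorem 3 applies. ∎

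The corollary covers the standard law $\tau=-K\omega-\frac12(GR-R^\top G)^\vee$, where $K\succ0$ and $G$ is diagonal with distinct positive entries [13]. The decreasing function is the total energy.

## 4 Feedbacks that Attain the Bounds

In this section, we construct feedbacks whose sensitivity is governed by one scalar function. We then shape this function to suit product balls.

### 4.1 A family of quaternion feedbacks

Represent the attitude by a unit quaternion $q=q_0+\mathbf q$, and work on $D=S^3\times\{|\omega|\le3\}$. For a gain $k$, put $v=\omega/(2k)$, so that $\dot q=kqv$. Fix
$$\lambda=1/64,\qquad \sigma=e^{-\lambda T}.$$
Let $\theta$ be a smooth real function on $D$ that is odd in $q$, and define
$$p=q(1+v)+\theta,\qquad y=p/|p|.$$
For a tangent vector $(dq,dv)$, we use the two quantities
$$\mathcal N=|dq|+|dv|+\frac{|dp_0|}{|p_0|+\sigma},\qquad \|dy\|=|dy|+\frac{|dy_0|}{|y_0|+\sigma}.$$

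**Lemma 5 (Feedback and sensitivity).** *There are absolute constants $\eta,k_0>0$ with the following property. Suppose that $k\ge k_0$ and*
$$|\theta|\le\eta,\qquad |d\theta|\le\eta\,\mathcal N,\qquad \theta=0\ \text{ for }|\omega|\le1/2. \tag{6}$$
*Then there is a smooth $(3k,2)$-admissible feedback under which $D$ is forward invariant and*
$$\dot y=\lambda y_0(1-y_0y). \tag{7}$$
*Every initial state in $D$ with $|p_0|\ge4\sigma$ is settled. Moreover, variations of trajectories in $D$ satisfy*
$$|dq(t)|+|dv(t)|\le C\big(|dq(0)|+\|dy(0)\|\big)\le C\mathcal N(0),\qquad 0\le t\le T. \tag{8}$$

**Proof.** We take $\eta$ small and then $k_0\ge\max(44,2/\eta)$. Thus $|v|\le\eta$, $\big||p|-1\big|\le2\eta$ and $|y-q|\le C\eta$.

We have $p_0=|p|y_0$ and $|dp|\le2|dq|+|dv|+\eta\mathcal N$. These give $\|dy\|\le C\mathcal N$. After absorbing a term $C\eta\mathcal N$, they also give $\mathcal N\le C(|dq|+|dv|+\|dy\|)$. Let $\Delta$ denote $|dy|$ where $|\omega|<1/2$, and $\|dy\|$ elsewhere. By (6),
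$$|d\theta|\le C\eta(|dq|+|dv|+\Delta).$$

The vector $w=dq+q\,dv$ is orthogonal to $q$. Furthermore, $|p|\,dy$ is the projection of $dp=w+dq\,v+d\theta$ onto $y^\perp$. Therefore
$$(1-C\eta)|w|\le(1+2\eta)|dy|+\eta|dq|+|d\theta|.$$
Since $|dv|\le|w|+|dq|$, a small enough $\eta$ gives
$$|dq+q\,dv|\le\tfrac14|dq|+2\Delta. \tag{9}$$

Taking $dq=0$ shows that $\partial y/\partial v:\mathbb R^3\to T_yS^3$ is invertible. Hence (7) determines a unique smooth $\dot v$ on $D$. Since $y$ is odd in $q$ and the right side of (7) is odd in $y$, this $\dot v$ is even in $q$. It defines a feedback in $(R,\omega)$, which we extend smoothly to $|\omega|>3$.

Apply (9) to the velocity $(\dot q,\dot v)$. Since $\|\dot y\|\le2\lambda$, we obtain
$$|\dot\omega+k\omega|\le k\big(\tfrac14|\omega|+\tfrac18\big).$$
Thus $\frac d{dt}|\omega|\le-k/16$ whenever $|\omega|\ge1/4$. This proves invariance and admissibility. It also shows that $|\omega(t)|\le1/4$ for $t\ge1$.

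The solution of (7) is $y(t)=Y/|Y|$ with $Y=e^{\lambda t}y_0(0)+\mathbf y(0)$. If $|p_0(0)|\ge4\sigma$, then $|y_0(0)|\ge2\sigma$, so $y(T)$ is within spherical distance $\arctan(1/2)$ of $\pm1$. For small $\eta$, the quaternion $q(T)$ is then within $\pi/4$ of $\pm1$, and the state is settled.

Since $|Y|\ge\max(1,e^{\lambda t}|y_0(0)|)$, we have $|dy(t)|\le|dY|/|Y|\le2\|dy(0)\|$ for $t\le T$. For $t\le1$, the coordinate $y_0(t)$ equals $y_0(0)$ times a factor in $[1,e^\lambda]$ with bounded derivative. Hence $\|dy(t)\|\le C\|dy(0)\|$ for these times. Together, these estimates give $\Delta(t)\le C\|dy(0)\|$ on $[0,T]$.

Finally, the variational equation is $\frac d{dt}dq=k(-dq+w+dq\,v)$. By (9),
$$\tfrac d{dt}|dq|\le k\big(-\tfrac12|dq|+2\Delta\big).$$
So $|dq(t)|\le|dq(0)|+4\sup_{[0,T]}\Delta$. Inequality (9) then bounds $|dv(t)|$, which proves (8). ∎

### 4.2 Partition of the initial set

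**Lemma 6 (Covering a slab).** *Let $a\in\mathbb R^4$ with $1\le|a|\le2$. Let $0<t\le\min(w,1)$ and $0<r\le1$. The slab $\{q\in S^3:|\langle a,q\rangle|\le w\}$ is covered by $Cr^{-3}w\,t^{-1-\nu}$ balls of radius $r$, for round metrics ($\nu=2$) or left-invariant metrics ($\nu=1$). On each concentric unit ball, tangent vectors of unit length satisfy $|dq|\le\sqrt t$ and $|\langle a,dq\rangle|\le t$.*

The proof is given in Appendix B.

**Theorem 7 (Sharpness).** *There are absolute constants $U_0,\varepsilon_0>0$ with the following property. For every $U\ge U_0$ and $0<\bar\varepsilon\le\varepsilon_0$, there are a smooth $(U,2)$-admissible feedback and a horizon $T\le C\log(1/\bar\varepsilon)$ with $\varepsilon\le\bar\varepsilon$, such that*
$$N\le C\delta^{-6}\log^C(1/\bar\varepsilon)\;\bar\varepsilon^{-\nu}\Big(1+\frac1{U\bar\varepsilon}\Big)$$
*for the round and product classes and all $0<\delta\le1$.*

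**Proof.** For $\theta=0$, the function $p_0$ equals $g_0=q_0-\mathbf q\cdot\omega/(2k)$. Its bilinear term is poorly suited to product balls. We replace this term by a nearly piecewise affine one and reduce the sensitivity near the creases.

Let $\sigma$ be small, and put
$$h=\sqrt\sigma,\qquad \Lambda=\log(1/\sigma),\qquad k=\min(U/3,1/\sigma).$$
By the choice of $U_0$ and $\varepsilon_0$, we may assume that $k$ exceeds any given absolute constant.

*Step 1: construction.* Let $m$ be a large integer, and assume $h\le1/m$. Let $\ell$ range over the affine functions $\omega_i\pm q_i-j/m$, with $i\in\{1,2,3\}$ and integers $|j|\le4m$. Write $[\ell]=\sqrt{\ell^2+\sigma}$, and define
$$\chi(u)=\frac1m\sum_{|j|\le4m}[u-j/m],\qquad B=\frac14\sum_{i=1}^3\big(\chi(\omega_i+q_i)-\chi(\omega_i-q_i)\big).$$
The inequality $|u/[u]-\operatorname{sign}u|\le\sigma/[u]^2$ gives $\chi'(u)=2u+O(1/m)$ on $[-4,4]$. Hence $B-\mathbf q\cdot\omega=O(1/m)$ in $C^1(D)$.

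Fix a smooth $\zeta(\omega)\in[0,1]$ that vanishes for $|\omega|\le1/2$ and equals one for $|\omega|\ge3/4$. Set
$$g=g_0-\frac{\zeta}{2k}(B-\mathbf q\cdot\omega),\qquad \mu=\frac{\zeta}{km^2}\sum_\ell\frac\sigma{[\ell]}.$$
There are $O(m)$ functions $\ell$, and
$$\Big|d\frac\sigma{[\ell]}\Big|\le\frac{\sigma}{[\ell]}\,\frac{|d\ell|}{[\ell]}\le|d\ell|. \tag{10}$$
So $k(g-g_0)$ and $k\mu$ are $O(1/m)$ in $C^1$ with respect to $(q,\omega)$.

Let $s$ be the unique solution of
$$s+\frac\mu\Lambda\operatorname{arsinh}(s/\sigma)=g, \tag{11}$$
and put $\theta=s-g_0$, so that $p_0=s$. The function $s$ is smooth. It is odd in $q$ because $g$ is odd and $\mu$ is even. Since $|s|\le|g|\le2$, we have $|\operatorname{arsinh}(s/\sigma)|\le2\Lambda$. Therefore $|\theta|\le|g-g_0|+2\mu$ and
$$|d\theta|\le|d(g-g_0)|+2|d\mu|+\frac{\mu\,|ds|}{\Lambda\sqrt{s^2+\sigma^2}}\le\frac Cm\,\mathcal N.$$
We fix $m$ as an absolute constant for which (6) holds, and use the feedback of Lemma 5.

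Differentiating (11) gives
$$\frac{|ds|}{\sqrt{s^2+\sigma^2}}\le\frac{|dg|+2|d\mu|}{\sqrt{s^2+\sigma^2}+\mu/\Lambda}.$$
Since $|g|\le|s|+2\mu$, estimate (8) yields
$$|dF|\le C\Lambda\Big(|dq|+|d\omega|+\frac{|dg|+|d\mu|}{|g|+\mu+\sigma}\Big). \tag{12}$$

*Step 2: affine cells.* A choice of signs $\varsigma_\ell$ defines the cell $\{\varsigma_\ell\ell\ge0\text{ for all }\ell\}$. There are $O(1)$ cells. For a given cell, obtain an affine function $g_*$ from $q_0-B/(2k)$ by replacing each $[\ell]$ with $\varsigma_\ell\ell$. Its coefficient of $q_0$ is one, and its other coefficients are $O(1/k)$.

Consider points with $|\omega|>3/4$ and $\varsigma_\ell\ell\ge-h$ for all $\ell$. At such points,
$$0\le[\ell]-\varsigma_\ell\ell\le\frac{C\sigma}{[\ell]},\qquad \big|d([\ell]-\varsigma_\ell\ell)\big|=([\ell]-\varsigma_\ell\ell)\frac{|d\ell|}{[\ell]}.$$
With (10), this gives $|g-g_*|\le C\mu$ and $|d(g-g_*)|+|d\mu|\le C\mu\sum_\ell|d\ell|/[\ell]$. Thus (12) implies
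$$|dF|\le C\Lambda\Big(|dq|+|d\omega|+\frac{|dg_*|}{|g_*|+\sigma}+\sum_\ell\frac{|d\ell|}{|\ell|+h}\Big). \tag{13}$$

*Step 3: the unsettled fraction.* An unsettled point of $\mathcal I$ has $|s|<4\sigma$. In its cell, it satisfies $|g_*|\le C(\sigma+\mu)$, and hence $|g_*|\le C\sigma/[\ell]$ for some $\ell$.

Use this $\ell$ as a coordinate in place of the corresponding $\omega_i$. This change of variables preserves measure. With the other coordinates fixed, $g_*$ is affine in $q$ with gradient of norm at least one. A slab of width $w$ in $S^3$ has measure $O(w)$. Summing over the cells and over $\ell$, we obtain
$$\varepsilon\le C\int_{-8}^{8}\frac{\sigma\,du}{\sqrt{u^2+\sigma}}\le C\sigma\Lambda. \tag{14}$$

*Step 4: the cover.* Let $r=c\delta/\Lambda\le1/32$. We cover $\mathcal I$ by products of an attitude ball and a velocity ball, both of radius $r$. Each product lies in a ball of radius $2r$ for the product metric.

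It suffices to show that $dF$ has norm at most $C\Lambda$ on the concentric ball of radius $4r$, which we call the *enlarged ball*. Indeed, this ball contains a minimizing geodesic between any two points of the ball of radius $2r$, so (1) follows. These estimates descend from $S^3$ to $\mathrm{SO}(3)$. All velocity balls will be centered in $\Omega$ and have $P\succeq I$. The enlarged balls therefore lie in $3/4<|\omega|<3$.

Choose $C_1\ge1$ with $|g-q_0|\le C_1/(4k)$ on $D$. We treat two zones.

*The zone $|q_0|\ge C_1/k$.* Wherever $|q_0|\ge C_1/(2k)$, estimate (12) gives
$$|dF|\le C\Lambda\big(|dq|+|d\omega|+|dq_0|/|q_0|\big).$$
For each $t=2^jC_1/k\le1$ with $j\ge0$, apply Lemma 6 with $a=1$ and $w=2t$. Keep the balls that meet $\{t\le|q_0|\le2t\}$. Pair them with $Cr^{-3}$ Euclidean balls covering $\Omega$.

On the enlarged balls, $|q_0|\ge t/2$, so the required bound on $dF$ holds. Since $k\le1/\sigma$, the number of balls is at most
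$$Cr^{-6}k^\nu\le Cr^{-6}/(k\sigma^{1+\nu}).$$

*The zone $|q_0|\le C_1/k$.* Fix a cell. Apply Lemma 6 with $a=\nabla_qg_*$, $t=\sigma$ and $w=C/k$. This covers the attitudes of the zone by $Cr^{-3}/(k\sigma^{1+\nu})$ balls.

For an attitude ball with center $q^*$, partition $\Omega$ by the conditions
$$t_0\le|g_*(q^*,\omega)|+\sigma<2t_0,\qquad t_\ell\le|\ell(q^*,\omega)|+h<2t_\ell,$$
where $t_0/\sigma$ and all $t_\ell/h$ belong to $\{1,2,4,\dots\}$. There are at most $\Lambda^C$ parts. For each part, set
$$P=I+\frac{\nabla_\omega g_*\nabla_\omega g_*^\top}{t_0^2}+\sum_\ell\frac{\nabla_\omega\ell\,\nabla_\omega\ell^\top}{t_\ell^2}.$$
The functions involved are affine, so the part has $P$-diameter at most $C$. It is therefore covered by $Cr^{-3}$ $P$-balls of radius $r$ centered in it. We keep the resulting products that meet the cell.

On an enlarged ball, unit tangent vectors satisfy $|dg_*|\le2t_0$ and $|d\ell|\le2t_\ell$. So $g_*$ and $\ell$ differ from their values at the center by at most $t_0/4$ and $t_\ell/4$. In particular, the denominators in (13) are at least $t_0/2$ and $t_\ell/2$.

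It remains to check that (13) applies. If $\ell$ has no zero on the enlarged ball, it has the sign $\varsigma_\ell$ throughout. If it has a zero, then $t_\ell\le4h/3$, and $|\ell|\le t_\ell/2\le h$ throughout. In both cases $\varsigma_\ell\ell\ge-h$. Thus $dF$ has norm at most $C\Lambda$.

Adding the two zones gives
$$N\le\frac{C\delta^{-6}\Lambda^C}{k\sigma^{1+\nu}}\le C\delta^{-6}\Lambda^C\sigma^{-\nu}\Big(1+\frac1{U\sigma}\Big).$$
Take $\sigma=c\bar\varepsilon/\log(1/\bar\varepsilon)$. Then (14) gives $\varepsilon\le\bar\varepsilon$, and $T=\Lambda/\lambda\le C\log(1/\bar\varepsilon)$. ∎

## 5 An Explicit Example

In this section, we compare left-invariant balls with Euclidean ellipsoids for one feedback that does not depend on $T$. With $k=k_0$, let
$$\dot v=-k(1+|v|^2)v-\lambda\,(q_0-\mathbf q\cdot v)(\mathbf q+q_0v). \tag{15}$$
The attitude enters through quadratic forms in $q$, so this law is polynomial in $(R,\omega)$.

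**Theorem 8 (Exponential separation).** *Under (15), almost every trajectory from $\mathcal I$ converges to $(I,0)$. Let $0<\delta\le1$. For all large $T$,*
$$N_{\rm rd}\ge ce^{3\lambda T},\qquad N_{\rm pr}\ge ce^{2\lambda T},\qquad N_{\rm full}\ge ce^{\lambda T/2}.$$
*In the coordinates $z=(q,\dot q)\in\mathbb R^8$, however, the lift of $\mathcal I$ is covered by $C\delta^{-8}(1+T)$ ellipsoids, each satisfying (1) in its own norm.*

**Proof.** Let $p=q(1+v)$. Substituting (15) into $\dot p=q(kv-k|v|^2+\dot v)$ gives
$$\dot p=\lambda p_0-(k|v|^2+\lambda p_0q_0)\,p.$$
This implies (7). So (15) is the feedback of Lemma 5 with $\theta=0$, for every $T$.

If $p_0(0)\ne0$, then $y\to\pm1$ and $\dot y\to0$. For $t\ge1$, inequality (9) gives $|\dot v+kv|\le k|v|/4+2|\dot y|$. Hence $v\to0$ and $q\to\pm1$. For fixed $v$, the condition $|p_0|<4\sigma$ defines a slab in $S^3$. Thus $\varepsilon(T)\le Ce^{-\lambda T}$, and Theorem 3 gives the lower bounds.

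For the upper bound, observe that $p_0=q_0+\dot q_0/k$ is *linear* in $z$. For $t\in\{\sigma,2\sigma,4\sigma,\dots\}$, define the norm
$$|z|_t^2=|z|^2+p_0(z)^2/t^2.$$
The conditions $t\le|p_0|+\sigma<2t$ divide the lift of $\mathcal I$ into $O(1+T)$ nonempty parts. Each has bounded diameter in its norm. It is therefore covered by $Cr^{-8}$ ellipsoids of radius $r\le1/2$ centered in it. On such an ellipsoid, $t/2\le|p_0|+\sigma\le3t$.

Take two initial states $z,z'$ in one ellipsoid. The pair $(y,v)$ gives global coordinates on $D$, with $q=y(1-v)/\sqrt{1+|v|^2}$. Join the two states by moving $v$ along a segment, then $y$ along a meridian through $\pm1$, and then $y$ along a shortest arc in a level set of $y_0$. This path has length at most $C|z-z'|$, and $y_0$ is monotone on it.

Along the path, $|y_0|+\sigma\ge ct$. If $y_0$ does not change sign, this follows from monotonicity. Otherwise the ellipsoid contains a zero of $p_0$, so $\sigma\ge t/2$. Moreover,
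$$|y_0-y_0'|\le|p_0-p_0'|+Ct|z-z'|.$$
Integrating (8) along the path gives $\angle(F(z),F(z'))\le C|z-z'|_t$. The choice $r=c\delta$ proves (1). ∎

**Remark 9 (Source of the cost).** Estimate (8) also controls the angular velocity and all intermediate times. Thus $O(1+T)$ trajectories approximate every trajectory from $\mathcal I$ on $[0,T]$ to any fixed accuracy. Counting trajectories that are distinguishable at fixed accuracy therefore cannot give the exponential bounds above.

## 6 Conclusion and Future Works

We determined, up to logarithmic factors, the least number of round or product balls needed at fixed accuracy, minimized over feedbacks with a prescribed unsettled fraction and acceleration bound $U\ge U_0$. We also showed that Euclidean quaternion ellipsoids can be exponentially more economical than all left-invariant balls.

The lower bounds concern initial sets containing every attitude, and methods that certify (1) on one initial cover. They do not apply to methods that repartition at intermediate times. The upper bounds use analytic sensitivity estimates, and we do not claim that the semidefinite programs of [1] find these covers. The optimal exponent for metrics with cross terms remains open.

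## Appendix A: Decay of the Unsettled Fraction

We prove the estimate used in Corollary 4. Constants here depend on the feedback.

The set $\mathcal K$ contains finitely many equilibria. Choose disjoint open neighborhoods of them, small enough that the following hold:

- The time-one map sends no point of one neighborhood into another.
- Trajectories entering the neighborhood of $(I,0)$ remain within $90^\circ$ of $I$.
- For every other neighborhood, the points that stay in it at times $0,\dots,n$ have volume at most $Ce^{-\gamma_0n}$, for some $\gamma_0>0$.

The last property is the standard local estimate at an unstable hyperbolic equilibrium. Such points lie exponentially close to the local stable manifold, which has positive codimension.

On the compact remainder of $\mathcal K$, the decreasing function drops by a fixed positive amount in unit time. Hence there is $m$ such that every trajectory is outside all the neighborhoods at no more than $m$ integer times.

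Fix $0<\varrho<1$. For each trajectory, one of the $m+1$ windows $(\varrho^{i+1}T,\varrho^iT]$, with $0\le i\le m$, contains none of these times. If the initial state is unsettled, the trajectory lies in the neighborhood of a single unstable equilibrium at all integer times of that window.

Let $L_0$ bound the absolute divergence of the vector field on $\mathcal K$. Pulling back to time zero, the initial states associated with window $i$ have volume at most
$$C\exp\big(L_0\varrho^{i+1}T-\gamma_0(1-\varrho)\varrho^iT\big).$$
Choose $\varrho$ with $L_0\varrho\le\gamma_0(1-\varrho)/2$ and sum over $i$. This gives $\varepsilon(T)\le Ce^{-\gamma T}$ with $\gamma=\gamma_0(1-\varrho)\varrho^m/2$. ∎

## Appendix B: Covering a Slab

We prove Lemma 6. For $dq=q\alpha/2$, write $\langle a,dq\rangle=\xi(q)\cdot\alpha$. Then $|\xi|\le1$, and $\xi$ is 1-Lipschitz.

Cover $S^3$ by caps of Euclidean radius $\sqrt t$ whose doubles have bounded overlap. For a given cap, let $\xi_c$ be the value of $\xi$ at its center, and take
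$$Q=I/t^2\quad(\nu=2),\qquad Q=9\big(I/t+\xi_c\xi_c^\top/t^2\big)\quad(\nu=1).$$
In both cases $|dq|\le\sqrt t\,|\alpha|_Q$. A unit ball centered in the cap therefore lies in the doubled cap. There we have $|\xi\cdot\alpha|\le t|\alpha|_Q$. This is immediate for $\nu=2$, and for $\nu=1$ it follows from $|\xi\cdot\alpha|\le|\xi_c\cdot\alpha|+2\sqrt t\,|\alpha|$.

Choose a maximal $r$-separated subset, in the $Q$-distance, of the part of the slab inside the cap. The balls of radius $r$ about its points cover that part. The open balls of radius $r/2$ are disjoint. They lie in the doubled cap and in the slab $\{|\langle a,q\rangle|\le2w\}$, which has volume $O(w)$.

Each of these smaller balls contains a translate of the exponential image of $\{|\alpha|_Q<r/2\}$. Its volume is therefore at least $cr^3(\det Q)^{-1/2}\ge cr^3t^{1+\nu}$. Summing over the caps bounds the number of balls by $Cr^{-3}w\,t^{-1-\nu}$. ∎
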